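\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{cex}[thm]{Counterexample}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\res}[1]{\llbracket #1\rrbracket}
\newcommand{\ev}{\mathbin{\Downarrow}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\full}{\mathbf{f}}
\newcommand{\inn}{\mathbf{i}}
\newcommand{\li}{\mathbf{li}}
\newcommand{\gr}{\mathbf{g}}
\newcommand{\AST}{\mathtt{AST}}
\newcommand{\PAST}{\mathtt{PAST}}
\newcommand{\SAST}{\mathtt{SAST}}
\newcommand{\half}{\tfrac12}
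\DeclareMathOperator{\edh}{edh}
\DeclareMathOperator{\val}{val}

\begin{document}

\title[A Quadratic Law for Probabilistic Overlay Systems]
{A Quadratic Law for Probabilistic Overlay Systems with Unique Results:
From Innermost to Arbitrary Strategies under Linearity or Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Probabilistic term rewriting, evaluation strategies, confluence,
almost-sure termination, expected complexity}

\begin{abstract}
In ordinary term rewriting, innermost termination implies termination for every
confluent overlay system. We determine what remains of this theorem for finite
probabilistic overlay systems with \emph{unique results}, i.e., systems where
leftmost-innermost rewriting terminates almost surely and its distribution of normal
forms does not depend on the choice of rules. For every strategy that shares duplicated
subterms, the expected runtime cut off at $n$ steps is at most $4/3$ times the
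worst-case expected leftmost-innermost runtime cut off at $n^2$ steps. For linear
systems, this covers full rewriting. It follows that the worst-case expected runtimes
coincide. Almost-sure termination carries over if the probability of $m$ or more
leftmost-innermost steps is $o(m^{-1/2})$, where only steps with overlapping rules need
to be counted. This threshold is exact: we give a linear overlay system with six rules
that is confluent on distributions, has innermost tails $O(m^{-1/2})$, and admits a
strategy that never terminates.
\end{abstract}

\maketitle

\section{Introduction}

Many techniques for proving termination or complexity bounds of term rewrite systems
(TRSs) are strongest for innermost rewriting. A theorem of Gramlich~\cite{Gra95} makes
innermost termination proofs available for all strategies: a locally confluent overlay
system terminates whenever it is innermost terminating. Such a system is then confluent,
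so one may just as well assume confluence. Overlay systems include all first-order
programs with constructor patterns, even if several equations apply to the same call.

\emph{Probabilistic} TRSs (PTRSs) choose the outcome of a rule at
random~\cite{BG05,ADY20}. A PTRS is almost-surely terminating ($\AST$) if every
evaluation stops with probability~$1$. It is $\PAST$ if every evaluation has finite
expected length, and $\SAST$ if these expectations are bounded for each start term.
There are dependency pair frameworks for innermost $\AST$ and innermost expected
complexity~\cite{KG23,KSG25}, so it matters when their results hold for other strategies.

Kassing and Giesl~\cite{KG25}, extending their work with Frohn~\cite{KFG24}, proved that
innermost and full rewriting agree on all these properties for PTRSs that are linear and
non-overlapping. They showed that neither left- nor right-linearity can be dropped and
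that arbitrary overlay systems cannot be admitted. They asked whether a confluence
hypothesis like Gramlich's allows overlaps, both for termination and for expected
complexity~\cite[Sect.~4.1]{KG25}.

We answer this question for confluence of distributions in the sense of D\'iaz-Caro and
Mart\'inez~\cite{DM18} (see Remark~\ref{rem:multi} for the stricter reading with
multisets). Local confluence is not enough. Confluence is enough for $\SAST$, but
\emph{not} for $\AST$. So for confluent overlay systems, the properties that behave alike
in the transfer theorems of~\cite{KG25} come apart.

One inequality explains this. Let $\PP$ be a finite overlay system with \emph{unique
results}: leftmost-innermost rewriting is $\AST$, and the distribution of normal forms
that it computes is independent of the choice of rules. This holds for all innermost
$\AST$ systems that are confluent or non-overlapping. If $\PP$ is linear and $T$ is the
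number of steps, then for every start term and every $n$,
\[
  \sup_{\text{full rewriting}} \E\min(T,n)
  \;\le\; \tfrac43 \sup_{\text{leftmost-innermost}} \E\min(T,n^2).
\]
Linearity can be dropped if duplicated subterms are shared, as in lazy evaluation, and
non-left-linear rules compare only normal forms. Table~\ref{tab:summary} lists what
carries over from innermost rewriting under these assumptions.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Innermost runtime & Guarantee for arbitrary strategies & Reference\\
\midrule
tail $O(m^{-1/2})$ & none & Counterex.~\ref{cex:main}\\
tail $o(m^{-1/2})$ & $\AST$ & Thm.~\ref{thm:ast}\\
tail $O(m^{-p})$, $\half<p<1$ & tail $O(n^{1-2p})$, and no better
  & Cor.~\ref{cor:tail}, Thm.~\ref{thm:sharp}(a)\\
bounded mean & the same worst-case mean & Cor.~\ref{cor:edh}\\
all moments bounded & no moment beyond the first & Thm.~\ref{thm:sharp}(b)\\
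\bottomrule
\end{tabular}
\medskip
\caption{Transfer for overlay systems with unique results on a set of terms that
contains the start term and is closed under subterms and rewriting}\label{tab:summary}
\end{table}

The reason for this picture is that a strategy cannot change the distribution of the
value that one call passes to the next. Hence, it gains nothing in expectation. But by
postponing the choice between overlapping rules, it can \emph{correlate} the costs of
different calls. In this way it can turn a critical branching process, which dies out,
into a single infinite line of descent.

\subsection*{Structure}
Section~\ref{sec:prelim} fixes notation and defines rewriting with sharing.
Section~\ref{sec:unique} introduces unique results. In Section~\ref{sec:main} we prove the
inequality and its consequences, and in Section~\ref{sec:opt} we study their optimality.
Sections~\ref{sec:related} and~\ref{sec:concl} discuss related and future work.

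\subsection*{Contributions}
For finite PTRSs, we prove the following.
\begin{itemize}
\item The quadratic inequality and the equality of expected derivation heights, for
overlay systems with unique results under linearity or sharing (Theorem~\ref{thm:main},
Corollary~\ref{cor:edh}).
\item Under the same assumptions, an $\AST$ criterion that only counts steps with
overlapping rules (Theorem~\ref{thm:ast}). Together with the previous item, it contains
the finite case of \cite[Thm.~4.2]{KG25}, where there is nothing to count.
\item Linear examples showing that the exponents are optimal
(Counterexample~\ref{cex:main}, Theorem~\ref{thm:sharp}).
\item A converse for linear overlay systems that are innermost $\SAST$: unique results
are necessary and sufficient for the transfer to survive all linear extensions without
new overlaps (Theorem~\ref{thm:nec}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

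\subsection{Probabilistic Term Rewriting}
We use standard notions of rewriting~\cite{BN98} and largely follow the terminology
of~\cite{KG25}. A \emph{rule} has the form $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$, where $\ell$
is not a variable, all variables of the $r_j$ occur in $\ell$, and the $p_j>0$ sum to~$1$.
We write $\ell\to r$ for $\ell\to\{1:r\}$. In this paper, a \emph{PTRS} is a \emph{finite}
set of rules. It induces the steps $C[\ell\sigma]\to\{p_j:C[r_j\sigma]\}_j$. A
\emph{reduct} of $t$ is a term reachable from $t$ by following outcomes of steps.

An \emph{innermost redex} is a redex whose proper subterms are normal forms. It is the
\emph{$\li$-redex} of a term if there is no redex at a parallel position to its left. We
write $\full$, $\inn$, and $\li$ for full, innermost, and leftmost-innermost rewriting. Even
for $\li$, the choice of the rule is non-deterministic.

A rule is \emph{linear} if no variable occurs twice in $\ell$ or twice in one $r_j$. A PTRS
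is an \emph{overlay system} (OS) if no instance of a proper non-variable subterm of a
left-hand side is a redex. A rule of an OS is \emph{overlapping} if its left-hand side
unifies with the (renamed) left-hand side of another rule. The two right-hand sides,
instantiated by the most general unifier, form a \emph{critical pair}. An OS without
overlapping rules is \emph{non-overlapping} (NO).

A \emph{rewrite sequence tree} for the strategy $s$ ($s$-RST) is a possibly infinite tree
labeled by terms, in which the children of each inner node are the outcomes of an
$s$-step. It is \emph{fully evaluated} if all leaves are normal forms. Choosing children
with their probabilities yields a random branch, whose length we denote by
$T\in\mathbb{N}\cup\{\infty\}$. The \emph{expected derivation height} $\edh_s(t)$ is the
supremum of $\E\,T$ over all $s$-RSTs with root~$t$. The term $t$ is $\AST_s$ if
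$\Pr(T<\infty)=1$ for all these RSTs, $\PAST_s$ if $\E\,T<\infty$ for all of them, and
$\SAST_s$ if $\edh_s(t)<\infty$. A PTRS has one of these properties if all terms have it.
The \emph{worst-case tail} is $\tau_s(t,n)=\sup\Pr(T\ge n)$, again over all $s$-RSTs with
root~$t$.

The following result is our starting point. Our proofs do not depend on it.

\begin{thm}[Non-Overlapping Systems, {\cite[Thm.~4.2]{KG25}}]\label{thm:kg}
For a linear NO PTRS, each of $\AST$, $\PAST$, and $\SAST$ holds for full rewriting iff it
holds for innermost rewriting.
\end{thm}

\subsection{Sharing}
We prove our upper bounds for term graph rewriting~\cite{BEG87}, which includes full
rewriting of linear systems. A \emph{term graph} $G$ is a finite acyclic graph whose nodes
are labeled by variables or function symbols. A node with a $k$-ary symbol has $k$ ordered
successors, and variable nodes have none. So every node $x$ denotes a term $G(x)$. We
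identify a term with its tree.

\begin{defi}[Graph Rewriting]\label{def:graph}
Let $G(x)=\ell\sigma$ for a rule $\ell\to\{p_j:r_j\}_j$, where $z\sigma$ is a normal form
for every variable $z$ that occurs more than once in $\ell$. For each variable $z$ of
$\ell$, let $y_z$ be the node reached from $x$ along the leftmost position of $z$ in
$\ell$. To obtain $G_j$, add a fresh copy of the tree $r_j$ with the node $y_z$ in place of
each occurrence of $z$, redirect all edges into $x$ to the root of this copy, and delete
$x$. Then $G\to\{p_j:G_j\}_j$ is a \emph{$\gr$-step at $x$}.
\end{defi}

All notions above extend to $s=\gr$. For left-linear systems, the condition on $\sigma$ is
void. We do not collect garbage and we allow steps inside it, which only strengthens upper
bounds.

A node is \emph{normal} if it denotes a normal form. Such a node is never rewritten, and the
term it denotes never changes. So we \emph{identify} graphs that become isomorphic when
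their normal nodes are deleted and each edge from a remaining node to a deleted one is
replaced by the normal form it led to. Steps respect this identification, and every
innermost step on a term is a $\gr$-step.

\begin{lem}[Linear Rewriting Needs No Sharing]\label{lem:sim}
If $\PP$ is linear, then for every $\full$-RST there is a $\gr$-RST with the same root,
shape, rules, and probabilities.
\end{lem}

\begin{proof}
We maintain a node such that the subgraph reachable from it is the tree of the current
term. A step with a linear rule attaches each $y_z$ at most once and makes the nodes of the
matched pattern unreachable. So this subgraph becomes the tree of the next term.
\end{proof}

\section{Confluence and Unique Results}\label{sec:unique}

The leaves of an RST with $\Pr(T<\infty)=1$ define a probability distribution on terms,
where the probabilities of equal terms are added. If the RST is fully evaluated, we call
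this distribution its \emph{result}. A set $\cS$ of terms is \emph{closed} if it contains
all subterms and reducts of its elements. Examples are the set of all terms, the set of
ground terms, and the set of well-sorted ground terms of a many-sorted system.

\begin{defi}[Unique Results]
A PTRS has \emph{unique results on} a closed set $\cS$ if every $t\in\cS$ is $\AST_\li$ and
all fully evaluated $\li$-RSTs with root $t$ have the same result. If $\cS$ is not
mentioned, it is the set of all terms.
\end{defi}

An NO system has only one fully evaluated $\li$-RST for each term. So it has unique results
as soon as it is $\AST_\li$.

We call a PTRS \emph{confluent} if any two finite $\full$-RSTs with the same root can be
extended to finite $\full$-RSTs with the same leaf distribution. It is \emph{locally
confluent} if this holds for RSTs that consist of one step. \emph{Joinability} of a critical
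pair is defined in the same way.

A confluent system that is $\AST_\li$ has unique results. Indeed, cut two fully evaluated
$\li$-RSTs for $t$ at a depth where normal forms have probability at least $1-\varepsilon$,
and join the two finite trees. Leaves in normal form cannot be extended, so both results
differ pointwise by at most $\varepsilon$ from the common leaf distribution. This argument
is from~\cite[Lemma~5.6]{DM18}. The definition there also allows splitting a probability
into parts during a join. That weaker notion still implies unique results, and it is
implied by ours~\cite[Criterion~4.8]{DM18}. So our theorems and counterexamples apply to
both.

\begin{rem}[Multisets]\label{rem:multi}
In~\cite{KG25}, local confluence is formulated with multi-distributions. If these are
compared literally as multisets, then the linear NO system with the rules $\s f(x)\to\s b$
and $\s a\to\{\half:\s b,\half:\s c\}$ is not locally confluent, since $\s f(\s a)$ leads to
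$\{1:\s b\}$ and to $\{\half:\s b,\half:\s b\}$. So this reading does not cover the systems
of Theorem~\ref{thm:kg}. We do not study it, and our counterexamples make no claim about it.
\end{rem}

Now let $\PP$ be an OS and let $\cS$ be a closed set of $\AST_\li$ terms. Select one
applicable rule for each innermost redex, and let $\res t$ be the result of the fully
evaluated $\li$-RST for $t$ that follows this selection. If $\PP$ has unique results on
$\cS$, the selection is irrelevant. As $\li$ evaluates the arguments of a symbol one after
another, we have
\begin{equation}\label{eq:comp}
  \res{C[t_1,\dots,t_k]}=\E\,\res{C[V_1,\dots,V_k]}
  \qquad\text{for independent } V_i\sim\res{t_i}
\end{equation}
for terms in $\cS$, first for $C=f(\square,\dots,\square)$ and then, by induction, for every
context~$C$. We call a rule $\ell\to\{p_j:r_j\}_j$ \emph{valid} if
\begin{equation}\label{eq:valid}
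  \res{\ell\sigma}=\textstyle\sum_j p_j\res{r_j\sigma}
  \qquad\text{for every innermost redex } \ell\sigma\in\cS .
\end{equation}
Rules that are not overlapping are always selected, so they are valid.

\begin{lem}[Checking Unique Results]\label{lem:crit}
In this situation, the following holds.
\begin{enumerate}
\item[(a)] $\PP$ has unique results on $\cS$ iff all its rules are valid.
\item[(b)] Every $\full$-step $t\to\{p_j:t_j\}_j$ from $t\in\cS$ with a valid linear rule
satisfies $\res t=\sum_j p_j\res{t_j}$.
\item[(c)] If all critical pairs are joinable using only linear rules that are not
overlapping, then $\PP$ has unique results on $\cS$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Both sides of~\eqref{eq:valid} are results of $\ell\sigma$, which proves ``only if''.
Conversely, by \eqref{eq:comp} and~\eqref{eq:valid}, every innermost step preserves
$\res\cdot$ in expectation. So in every fully evaluated $\li$-RST for $t$, the term $t_k$
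reached after $k$ steps (or at an earlier leaf) satisfies $\res t=\E\res{t_k}$. For
$k\to\infty$, the right-hand side tends to the result of the RST.

(b) Let $\ell\sigma$ be the redex, and let the $z\sigma'\sim\res{z\sigma}$ be independent.
As $\PP$ is an OS, $\ell\sigma'$ is an innermost redex. By linearity and~\eqref{eq:comp},
\[
 \res{\ell\sigma}=\E\res{\ell\sigma'}
 =\textstyle\sum_j p_j\,\E\res{r_j\sigma'}=\sum_j p_j\res{r_j\sigma}.
\]
Another use of~\eqref{eq:comp} adds the context.

(c) By (b), the joining steps preserve $\res\cdot$ in expectation. So all rules that apply
to an innermost redex give the same right-hand side in~\eqref{eq:valid}. One of them is the
selected rule. Hence, all rules are valid.
\end{proof}

\section{Relating Innermost and Arbitrary Strategies}\label{sec:main}

We first show that Gramlich's theorem fails for $\AST$. Then we prove the inequality that
takes its place (Section~\ref{sec:quad}) and apply it to expected complexity
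(Section~\ref{sec:edh}) and to $\AST$ (Section~\ref{sec:ast}).

\begin{cex}[Confluence Does Not Suffice for $\AST$]\label{cex:main}
Let $w$ abbreviate $\s f(\s g)$, and consider the linear OS $\PP_1$:
\begin{align*}
\s g&\to\{\half:\s 0,\ \half:\s e(w,\s 1)\} & \s h(\s 0,\s 0)&\to\s e(w,\s 0)\\
\s g&\to\{\half:\s 1,\ \half:\s e(w,\s 0)\} & \s h(\s 1,\s 1)&\to\s e(w,\s 0)\\
\s f(x)&\to\{\half:\s h(\s 0,x),\ \half:\s h(\s 1,x)\} & \s e(x,y)&\to y
\end{align*}

\emph{Innermost rewriting.} The evaluation of $w$ starts at $\s g$. With either rule, a
fair coin decides whether a new copy of $w$ is created and evaluated. Afterwards $\s g$ has
become a bit $v$, and $\s f(v)$ is rewritten to $\s h(i,v)$ for a fresh fair bit $i$. A second
copy of $w$ is created iff $i=v$. So whatever rules are chosen, the copies of $w$ form a
binary tree in which each child is present independently with probability~$\half$. This is a
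critical branching process. Its size $Z$ is almost surely finite, and counting binary trees
gives
\begin{equation}\label{eq:Z}
 \Pr(Z=k)=\tfrac1{k+1}\tbinom{2k}{k}4^{-k},
 \qquad\text{hence}\qquad \Pr(Z\ge m)=\Theta(m^{-1/2}).
\end{equation}
Each copy costs at most five steps. In an arbitrary term $t$, each symbol causes at most
three steps and starts at most one such process. By a union bound,
$\tau_\inn(t,m)=O(m^{-1/2})$ for every $t$. In particular, $\PP_1$ is $\AST_\inn$.

\emph{Confluence.} The $\s e$-rule rewrites both sides of the only critical pair to
$\{\half:\s0,\half:\s1\}$. So $\PP_1$ has unique results by Lemma~\ref{lem:crit}(c). Every
term has a finite fully evaluated $\full$-RST: rewrite innermost, except that each new subterm
$\s e(w,i)$ is rewritten to $i$ at once. So every finite RST with root $t$ extends to a finite
fully evaluated one, whose result is $\res t$ by Lemma~\ref{lem:crit}(a) and (b). Thus,
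$\PP_1$ is confluent.

\emph{Full rewriting.} First rewrite $w$ to $\s h(i,\s g)$, and then apply the $\s g$-rule
whose first outcome is $i$. This yields either $\s h(i,i)$, which rewrites to $\s e(w,\s0)$,
or $\s h(i,\s e(w,1-i))$. In both cases we reach a term that contains $w$, and we repeat. The
resulting RST has no leaves, so it terminates with probability~$0$.
\end{cex}

\subsection{The Quadratic Law}\label{sec:quad}

Fix a set $\CC\subseteq\PP$ of \emph{counted} rules that contains all overlapping rules. Let
$N$ be the number of steps with counted rules on the random branch of an RST. For $\CC=\PP$
we have $N=T$. We define
\[
  R_s(t,n)=\sup\{\E\min(N,n)\mid \text{$s$-RSTs with root } t\}.
\]
Then $R_\li\le R_\inn\le R_\gr$. For linear systems, Lemma~\ref{lem:sim} also gives
$R_\inn\le R_\full\le R_\gr$.

\begin{thm}[Quadratic Law]\label{thm:main}
Let $\PP$ be an OS with unique results on a closed set $\cS$, and let $\CC$ contain all
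overlapping rules. For all $t\in\cS$ and all integers $n,m\ge1$,
\[
  \Bigl(1-\frac{n^2}{4m}\Bigr)\,R_\gr(t,n)\;\le\;R_\li(t,m).
\]
In particular, $R_\gr(t,n)\le\frac43R_\li(t,n^2)$. If $\PP$ is linear, the same holds with
$R_\full$ in place of $R_\gr$.
\end{thm}

For $\PP_1$ we have $R_\full(w,n)=n$ and $R_\li(w,m)=O(\sqrt m)$. So $n^2$ cannot be replaced
by a function in $o(n^2)$, even if the factor $\frac43$ is increased.

In the rest of this subsection, we make the assumptions of Theorem~\ref{thm:main} and only
consider graphs whose nodes all denote terms in $\cS$. As $\cS$ is closed, this property is
preserved by steps and by the two operations below.

\emph{Replacing a redex.} Suppose that a fixed node of $G$ denotes an innermost redex $c$.
For a reduct $u$ of $c$, let $G[u]$ result from replacing this node by a fresh tree for $u$.
A step $c\to\{p_j:u_j\}_j$ at this node has the outcomes $G[u_j]$. Either all rules for $c$
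are counted, and then we call $c$ \emph{counted}, or there is only one rule for $c$.

\emph{Evaluating a subgraph.} Let $L$ be a set of nodes of $G$ that is closed under
successors. We also regard $L$ as a graph. Proceeding bottom-up, we assign a random normal
form $V_y$ to each $y\in L$. A variable node gets its label. If $y$ has the label $f$ and the
successors $y_1,\dots,y_k$, we draw $V_y$ from $\res{f(V_{y_1},\dots,V_{y_k})}$ with fresh
randomness. The joint distribution does not depend on the order of the draws, and normal
nodes get the term they denote. Let $G\ev L$ be the random graph in which every $y\in L$ is
replaced by a tree for $V_y$. By~\eqref{eq:comp}, if $L$ is the tree of a term $u$, then the
value of its root has the distribution $\res u$.

The overlay condition ensures that neither operation disables other steps.

\begin{lem}[Steps Persist]\label{lem:persist}
Let $G\to\{p_j:G_j\}_j$ be a step at $x$.
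\begin{enumerate}
\item[(a)] If a node different from $x$ denotes an innermost redex, then it denotes the same
redex in every $G_j$, and $G[u]\to\{p_j:G_j[u]\}_j$ with the same rule.
\item[(b)] If $x\notin L$, then the subgraph $L$ is unchanged in every $G_j$, and for all
possible values $(V_y)_{y\in L}$ we have $G\ev L\to\{p_j:G_j\ev L\}_j$ with the same rule.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell$ be the left-hand side of the rule. Call a node a \emph{pattern node} if it is
reached from $x$ along a non-variable position $\pi\neq\varepsilon$ of $\ell$. As $\PP$ is an
OS, no instance of $\ell|_\pi$ is a redex.

(a) The node $x$ is not below the innermost redex, so this redex is unchanged. Its node is
not a pattern node, and it is not part of the instance of a repeated variable of $\ell$,
since that instance is normal. So replacing it does not affect the match, and the
replacement commutes with the step.

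(b) No node of $L$ reaches $x$, so $L$ is unchanged. Let $z\sigma'=V_{y_z}$ if $y_z\in L$.
For a repeated variable $z$, let $z\sigma'$ be its normal instance, which evaluation leaves
unchanged at all occurrences. By induction from the leaves, a pattern node $y\in L$ at
position $\pi$ gets the value $\ell|_\pi\sigma'$, because its value is drawn from
$\res{\ell|_\pi\sigma'}$ and this term is a normal form. So the match is preserved. Each
variable $z$ is bound to $y_z$ or, if $y_z\in L$, to the value of $y_z$. Hence, the outcomes
are the graphs $G_j\ev L$.
\end{proof}

For a finite $\gr$-RST $\fT$, let $\val_n(\fT)=\E\min(N,n)$. Let $F_n(G)$ be the supremum of
these values over all finite $\gr$-RSTs with root $G$. Then $F_0=0$ and
$F_{n-1}\le F_n\le n$. By monotone convergence, $F_n(t)=R_\gr(t,n)$. For a step
$G\to\{p_j:G_j\}_j$, let $\chi=1$ if its rule is counted and $\chi=0$ otherwise. If $n\ge1$
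and $\fT$ starts with this step and continues with the subtrees $\fT_j$, then
\begin{equation}\label{eq:bellman}
 \val_n(\fT)=\chi+\sum_j p_j\val_{n-\chi}(\fT_j),
 \qquad\text{and thus}\qquad
 F_n(G)\ge\chi+\sum_j p_jF_{n-\chi}(G_j).
\end{equation}

The next lemma separates the cost of a subgraph from the cost of using its results, however
a strategy interleaves the two.

\begin{lem}[Splitting]\label{lem:split}
If $L$ is closed under successors in $G$, then $F_n(G)\le F_n(L)+\E F_n(G\ev L)$.
\end{lem}

\begin{proof}
We bound $\val_n(\fT)$ for all $G$, $L$, and $n$ by induction on the height of a finite RST
$\fT$ with root $G$. We may assume that $n\ge1$ and that $\fT$ starts with a step
$G\to\{p_j:G_j\}_j$ at $x$ using the rule $\ell\to\{p_j:r_j\}_j$.

If $x\notin L$, then the induction hypothesis, Lemma~\ref{lem:persist}(b),
and~\eqref{eq:bellman} give
\[
 \val_n(\fT)\le F_{n-\chi}(L)+\E\Bigl[\chi+\sum_j p_jF_{n-\chi}(G_j\ev L)\Bigr]
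 \le F_n(L)+\E F_n(G\ev L).
\]

Now let $x\in L$, and let $L_j$ consist of $L\setminus\{x\}$ and the new nodes of $G_j$. Then
$L_j$ is closed under successors and $L\to\{p_j:L_j\}_j$. We claim that choosing $j$ with
probability $p_j$ and forming $G_j\ev L_j$ gives the same distribution as $G\ev L$.

To see this, first draw the values of the nodes strictly below $x$. They have the same joint
distribution in $G$ and in each $G_j$. Let $z\sigma'=V_{y_z}$. By the proof of
Lemma~\ref{lem:persist}(b), the value of $x$ in $G$ is now drawn from $\res{\ell\sigma'}$,
where $\ell\sigma'$ is an innermost redex. By~\eqref{eq:comp}, the value of the node that
replaces $x$ in $G_j$ has the distribution $\res{r_j\sigma'}$. By~\eqref{eq:valid}, these
agree after averaging over $j$. The remaining old nodes of $L$ get their values in the same
way in both cases, and no old node has an edge to any other new node. This proves the claim.
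Together with the induction hypothesis and~\eqref{eq:bellman}, it yields
\[
 \val_n(\fT)\le\chi+\sum_j p_jF_{n-\chi}(L_j)+\E F_{n-\chi}(G\ev L)
 \le F_n(L)+\E F_n(G\ev L).\qedhere
\]
\end{proof}

For a single innermost redex we need two sharper bounds. The index $n-1$ in (b) will allow an
induction on $n$.

\begin{lem}[Starting with an Innermost Redex]\label{lem:first}
Let a node of $G$ denote the innermost redex $c$, and let $n\ge1$.
\begin{enumerate}
\item[(a)] If $c$ is not counted and $U$ is the random outcome of its step, then
$F_n(G)\le\E F_n(G[U])$.
\item[(b)] If $c$ is counted and $V\sim\res c$, then
$F_n(G)\le F_n(c)+\E F_{n-1}(G[V])$.
\end{enumerate}
\end{lem}

\begin{proof}
Again we bound $\val_n(\fT)$ for all $G$ and $n$ by induction on the height of $\fT$. The case
of height $0$ is trivial, so let $\fT$ start with $G\to\{p_j:G_j\}_j$.

(a) If this step is at the node of $c$, then it is the only step for $c$ and $\chi=0$, so the
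claim is immediate. Otherwise, the induction hypothesis, Lemma~\ref{lem:persist}(a),
and~\eqref{eq:bellman} give
\[
 \val_n(\fT)\le\E\Bigl[\chi+\sum_j p_jF_{n-\chi}(G_j[U])\Bigr]\le\E F_n(G[U]).
\]

(b) For $n=1$ we have $\val_1(\fT)\le1=F_1(c)$. So let $n\ge2$. If the step is
$c\to\{p_j:u_j\}_j$ at the node of $c$, we apply Lemma~\ref{lem:split} to the tree of $u_j$ in
$G[u_j]$. With $V_j\sim\res{u_j}$, we obtain
\[
 \val_n(\fT)\le1+\sum_j p_jF_{n-1}(u_j)+\sum_j p_j\,\E F_{n-1}(G[V_j])
 \le F_n(c)+\E F_{n-1}(G[V])
\]
by~\eqref{eq:bellman} and~\eqref{eq:valid}. If the step is elsewhere, then as in (a),
\[
 \val_n(\fT)\le F_{n-\chi}(c)+\E\Bigl[\chi+\sum_j p_jF_{n-1-\chi}(G_j[V])\Bigr]
 \le F_n(c)+\E F_{n-1}(G[V]).\qedhere
\]
\end{proof}

Iterating these bounds yields an $\li$-RST with $\E N\ge F_n(t)$. This is not enough for
Theorem~\ref{thm:main}, since the expectation might come from extremely long and unlikely
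branches. We exclude this by controlling a second moment. The lemma is stated for a general
family $H_n$, as we will use it twice.

\begin{lem}[Second Moment]\label{lem:second}
For $n\ge0$, let $H_n:\cS\to[0,n]$ vanish on normal forms, and let $\rho_n$ select an
applicable rule for each innermost redex. Suppose that for all $n\ge1$ and all $C[c]\in\cS$
with $\li$-redex $c$,
\begin{align}
 H_n(C[c])&\le\E H_n(C[U]) &&\text{if $c$ is not counted,}\label{eq:H1}\\
 H_n(C[c])&\le1+\E H_{n-1}(U)+\E H_{n-1}(C[V]) &&\text{if $c$ is counted,}\label{eq:H2}
\end{align}
where $U$ is the random outcome of applying $\rho_n(c)$ to $c$ and $V\sim\res c$. Then for all
$t\in\cS$ and $n\ge0$, there is a fully evaluated $\li$-RST with root $t$ that only uses rules
selected by $\rho_0,\dots,\rho_n$ and satisfies
\[
 \E\min(N,m)\ge\Bigl(1-\frac{n^2}{4m}\Bigr)H_n(t)\qquad\text{for all } m\ge1 .
\]
\end{lem}

\begin{proof}
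By induction on $n$, we construct the RST together with a random variable $S$, defined on its
leaves, such that
\begin{equation}\label{eq:S}
 0\le S\le N,\qquad \E S=H_n(t),\qquad \E S^2\le n^2\,\E S.
\end{equation}
This suffices, because $(S-2m)^2\ge0$ implies $\min(N,m)\ge\min(S,m)\ge S-S^2/(4m)$. All RSTs
below terminate almost surely, as the terms in $\cS$ are $\AST_\li$.

For $n=0$, follow $\rho_0$ and let $S=0$. For $n\ge1$, first perform $\li$-steps until the
current term $t'$ is a normal form or has a counted $\li$-redex. By~\eqref{eq:H1} and bounded
convergence, $H_n(t)\le\E H_n(t')$. We now condition on the branch up to $t'$ and define an
auxiliary variable $S'$.

If $t'$ is a normal form, let $S'=0$. Otherwise, let $t'=C[c]$ with the $\li$-redex $c$. Apply
$\rho_n(c)$, and evaluate the outcome $U$ by the RST that the induction hypothesis provides
for $n-1$. These are $\li$-steps also inside $C$, because no redex lies to the left of the
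hole. We obtain a variable $S_1$ and a normal form $V$. Since results are unique,
$V\sim\res c$. Then evaluate $C[V]$ by the induction hypothesis for $n-1$, which gives a
variable $S_2$. Let $S'=1+S_1+S_2$. Clearly, $S'\le N$.

Let $a=\E S_1=\E H_{n-1}(U)$ and $b=\E S_2=\E H_{n-1}(C[V])$. By~\eqref{eq:H2}, we have
$\E S'=1+a+b\ge H_n(t')$. Given the whole evaluation of $U$, the expectation of $S_2$ is
$H_{n-1}(C[V])\le n-1$. Hence $\E[S_1S_2]\le(n-1)a$, and
\begin{align*}
 \E S'^2&\le1+2a+2b+(n-1)^2(a+b)+2(n-1)a\\
 &=(1+a)+n^2a+\bigl((n-1)^2+2\bigr)b\;\le\;n^2(1+a+b).
\end{align*}
The last inequality uses $a\le n-1$, and that $b=0$ if $n=1$.

Removing the conditioning, we get $H_n(t)\le\E S'\le2n-1$ and $\E S'^2\le n^2\E S'$. Choose
$\lambda\in[0,1]$ with $\lambda\,\E S'=H_n(t)$. Then $S=\lambda S'$ satisfies~\eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An innermost redex can only be rewritten at its root. So for a counted innermost redex $c$ and
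$n\ge1$,
\begin{equation}\label{eq:root}
 F_n(c)=1+\max\E F_{n-1}(U),
\end{equation}
where the maximum is over the finitely many rules for $c$ and $U$ is the random outcome. Let
$\rho_n(c)$ attain it, and choose all other values of the $\rho_n$ arbitrarily. By
Lemma~\ref{lem:first}, the functions $H_n=F_n$ satisfy \eqref{eq:H1} and~\eqref{eq:H2}. Now
apply Lemma~\ref{lem:second}. The statement for linear systems follows from
Lemma~\ref{lem:sim}.
\end{proof}

\subsection{Expected Complexity and Tails}\label{sec:edh}

In this subsection we count all steps, i.e., $\CC=\PP$.

\begin{cor}[From Innermost to Full Expected Complexity]\label{cor:edh}
Let $\PP$ be an OS with unique results on a closed set $\cS$, and let $t\in\cS$. Then
$\edh_\li(t)=\edh_\inn(t)=\edh_\gr(t)$. If $\PP$ is linear, this value also equals
$\edh_\full(t)$.
\end{cor}

\begin{proof}
Letting $m\to\infty$ in Theorem~\ref{thm:main} gives $R_\gr(t,n)\le\edh_\li(t)$. Letting
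$n\to\infty$ gives $\edh_\gr(t)\le\edh_\li(t)$. The other heights lie between these two.
\end{proof}

Hence, for a linear confluent OS, $\SAST_\inn$ and $\SAST_\full$ are equivalent. If such a system
is $\AST_\inn$, then its expected derivational and runtime complexities~\cite{KG25} are the same
for innermost and full rewriting, as they are suprema of expected derivation heights.

\begin{cor}[$\PAST$]\label{cor:past}
Let $\PP$ be a linear OS with unique results whose signature has a symbol of arity at least $2$.
Then $\PAST_\li$, $\PAST_\inn$, $\PAST_\full$, and $\SAST_\full$ are equivalent.
\end{cor}

\begin{proof}
By Corollary~\ref{cor:edh}, it suffices to derive $\SAST_\li$ from $\PAST_\li$. We use the
infinite splits of~\cite[Sect.~3.3]{KG25}. If $\edh_\li(t)=\infty$, then by K\"onig's Lemma some
fully evaluated $\li$-RST for $t$ is infinite. Its leaves have total probability $1$, so there
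are infinitely many of them. In a term $f(t,t,\dots)$, evaluate the first argument by this RST.
At a leaf of probability $p$, evaluate the second argument with expected length at least $1/p$.
The resulting $\li$-RST has infinite expected length.
\end{proof}

\begin{cor}[Tails]\label{cor:tail}
Let $\PP$ be an OS with unique results on a closed set $\cS$, let $t\in\cS$, and let
$\half<p<1$. If $\tau_\li(t,m)=O(m^{-p})$, then $\tau_\gr(t,n)=O(n^{1-2p})$. If $\PP$ is linear,
the same bound holds for $\tau_\full(t,n)$.
\end{cor}

\begin{proof}
We have
$n\,\tau_\gr(t,n)\le R_\gr(t,n)\le\frac43\sum_{m=1}^{n^2}\tau_\li(t,m)=O(n^{2-2p})$.
\end{proof}

\subsection{Almost-Sure Termination}\label{sec:ast}

Now let $\CC$ consist of the overlapping rules only. A term satisfies the \emph{square root
condition} if each of its fully evaluated $\li$-RSTs satisfies
\[
 \Pr(N\ge m)=o(m^{-1/2}).
\]
No uniformity over the RSTs is required. The condition holds, for example, if
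$\E\sqrt N<\infty$ in each of them. Since $N\le T$, one may also check it for $T$.

\begin{thm}[From Innermost to Full $\AST$]\label{thm:ast}
Let $\PP$ be an OS with unique results on a closed set $\cS$, and let $t\in\cS$. Suppose that the
square root condition holds
\begin{enumerate}
\item[(a)] for $t$, or
\item[(b)] for every innermost redex in $\cS$ to which an overlapping rule applies.
\end{enumerate}
Then $t$ is $\AST_\gr$. If $\PP$ is linear, then $t$ is $\AST_\full$.
\end{thm}

By Counterexample~\ref{cex:main}, $o(m^{-1/2})$ cannot be weakened to $O(m^{-1/2})$. For the
proof, we first treat the steps that are not counted. We keep the assumptions and notation of
Section~\ref{sec:quad}.

\begin{lem}[Steps without Overlaps]\label{lem:uncounted}
Every $\gr$-RST that uses no counted rule terminates almost surely, for any root graph whose
nodes denote terms in $\cS$.
\end{lem}

\begin{proof}
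Let $W_k(G)$ be the supremum of $\Pr(T\ge k)$ over such RSTs with root $G$. Then $W_0=1$. For
$k\ge1$, $W_k(G)$ is the maximum of $\sum_jp_jW_{k-1}(G_j)$ over the uncounted steps
$G\to\{p_j:G_j\}_j$, or $0$ if there is none. Let a node of $G$ denote an innermost redex $c$,
and let $U$ be the outcome of applying any rule to $c$, counted or not. We show by induction on
$k\ge1$ that
\begin{equation}\label{eq:W}
 W_k(G)\le\E W_{k-1}(G[U]).
\end{equation}
This is trivial for $k=1$. For $k\ge2$, consider an uncounted step from $G$. If it is at the node
of $c$, then it uses the only rule for $c$, and its value is the right-hand side of~\eqref{eq:W}.
Otherwise, the induction hypothesis and Lemma~\ref{lem:persist}(a) give
\[
 \sum_jp_jW_{k-1}(G_j)\le\E\sum_jp_jW_{k-2}(G_j[U])\le\E W_{k-1}(G[U]).
\]

Now evaluate $G$ by repeatedly picking a node that denotes an innermost redex and normalizing this
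redex by $\li$-steps. Each round terminates almost surely and decreases the number of non-normal
nodes. So the total number $T'$ of steps is almost surely finite. Iterating~\eqref{eq:W} along
this evaluation gives $W_k(G)\le\Pr(T'\ge k)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ast}]
Since $\min(N,n)/n$ is non-increasing in $n$, the limit $d(u)=\lim_nF_n(u)/n\in[0,1]$ exists for
all $u\in\cS$. Divide Lemma~\ref{lem:first} and~\eqref{eq:root} by $n$ and let $n\to\infty$. For
every innermost redex $c$, bounded convergence gives
\begin{equation}\label{eq:d}
\begin{aligned}
 d(C[c])&\le\E\,d(C[U]) &&\text{if $c$ is not counted,}\\
 d(C[c])&\le d(c)+\E\,d(C[V]),\quad d(c)=\max\E\,d(U) &&\text{if $c$ is counted.}
\end{aligned}
\end{equation}
Let $\rho(c)$ attain the maximum, or be the only rule for $c$. We apply Lemma~\ref{lem:second} to
$H_n=n\,d$ and $\rho_n=\rho$. Its hypotheses follow from~\eqref{eq:d} and $n\,d\le1+(n-1)d$. The
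selection does not depend on $n$. So for each $u\in\cS$, the \emph{single} fully evaluated
$\li$-RST that follows $\rho$ satisfies
\[
 \tfrac34\,n\,d(u)\le\E\min(N,n^2)=\sum_{m=1}^{n^2}\Pr(N\ge m)\qquad\text{for all } n\ge1.
\]
If $u$ satisfies the square root condition, then the sum is $o(n)$, so $d(u)=0$.

In case (a), this gives $d(t)=0$. In case (b), it gives $d(c)=0$ for all counted innermost redexes
$c\in\cS$. Then by~\eqref{eq:d}, the expectation of $d$ does not decrease when we perform an
uncounted $\li$-step or evaluate a counted $\li$-redex completely. Repeating this reaches a normal
form almost surely. As $d$ is bounded and vanishes on normal forms, again $d(t)=0$.

So every $\gr$-RST with root $t$ satisfies $\Pr(N=\infty)\le\lim_nF_n(t)/n=0$. An infinite branch
with $N<\infty$ has a node after which it uses no counted rule. For each fixed node, the branches
of this kind have probability $0$ by Lemma~\ref{lem:uncounted}. There are only countably many
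nodes, so $t$ is $\AST_\gr$. For linear systems, apply Lemma~\ref{lem:sim}.
\end{proof}

For NO systems, condition (b) is void, and $\PAST_\li$ coincides with $\SAST_\li$. So
Theorem~\ref{thm:ast} and Corollary~\ref{cor:edh} imply Theorem~\ref{thm:kg} for finite PTRSs.
They also show that its right-linearity requirement is not needed if duplicated subterms are
shared. Condition (b) is useful if the overlaps only occur in auxiliary functions.

\begin{exa}
Consider $\s g\to\{\half:\s{plus}(\s g,\s g),\ \half:\s s(\s0)\}$ together with
\begin{align*}
\s{plus}(\s0,y)&\to y & \s{plus}(\s s(x),y)&\to\s s(\s{plus}(x,y))\\
\s{plus}(x,\s0)&\to x & \s{plus}(x,\s s(y))&\to\s s(\s{plus}(x,y)).
\end{align*}
The $\s{plus}$-rules form a terminating confluent TRS, and the calls of $\s g$ form a critical
branching process. So the system is $\AST_\inn$, and it has unique results by
Lemma~\ref{lem:crit}(a). Each innermost $\s{plus}$-redex has bounded derivation length. Hence, the
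system is $\AST_\full$ by Theorem~\ref{thm:ast}(b), although it is overlapping and $\s g$ has
infinite expected runtime.
\end{exa}

\section{Optimality}\label{sec:opt}

We already know that the quadratic cutoff and the threshold for $\AST$ are optimal. It remains to
examine the tail bounds (Section~\ref{sec:sharp}) and the hypothesis of unique results
(Section~\ref{sec:nec}). We use standard facts on branching processes~\cite{AN72}.

\subsection{Tails and Higher Moments}\label{sec:sharp}

\begin{thm}[Optimal Exponents]\label{thm:sharp}
In each of the following cases, there is a linear OS with unique results on a closed set $\cS$
and a term $t\in\cS$ with the stated properties.
\begin{enumerate}
\item[(a)] For $\half<p<1$: $\tau_\inn(t,m)=O(m^{-p})$ and $\tau_\full(t,n)=\Omega(n^{1-2p})$.
\item[(b)] For $q>1$: every moment of $T$ is bounded over the $\inn$-RSTs with root $t$, but
$\E\,T^q=\infty$ for some $\full$-RST with root $t$.
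\end{enumerate}
\end{thm}

\begin{proof}
(a) We let each recursive call in the construction of Counterexample~\ref{cex:main} die with
probability $2^{-j}$, for a random $j$. Let $\alpha=2p-1$ and $\theta=2^{-\alpha}$. For
$i\in\{0,1\}$, take the rules
\begin{align*}
\s a&\to\{\theta:\s s(\s a),\ 1-\theta:\s0\} & \s{up}(\s b_i(x))&\to\s b_i(\s s(x))\\
\s{test}(\s0)&\to\s b_0(\s0) & \s{go}(\s b_0(x))&\to x\\
\s{test}(\s s(x))&\to\{\half:\s b_1(\s s(x)),\ \half:\s{up}(\s{test}(x))\}
  & \s{go}(\s b_1(x))&\to\s f(\s g(x))\\
\s g(x)&\to\{\half:\s b_i(x),\ \half:\s b_{1-i}(\s{go}(\s{test}(x)))\}
  & \s h_i(\s b_i(x))&\to\s{go}(\s{test}(x))\\
\s f(x)&\to\{\half:\s h_0(x),\ \half:\s h_1(x)\} & \s h_i(\s b_{1-i}(x))&\to x.
\end{align*}
There are two sorts, numbers and tagged numbers. The symbols $\s0$, $\s a$, $\s s$ build numbers,
$\s b_i$, $\s{test}$, $\s g$ map numbers to tagged numbers, $\s{up}$ acts on tagged numbers, and
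$\s{go}$, $\s f$, $\s h_i$ map tagged numbers to numbers. Let $\cS$ be the set of well-sorted
ground terms, $t=\s{go}(\s{test}(\s a))$, $\bar\jmath=\s s^j(\s0)$, and
$w_j=\s{go}(\s{test}(\bar\jmath))$.

The term $\s{test}(\bar\jmath)$ yields $\s b_0(\bar\jmath)$ with probability $2^{-j}$ and
$\s b_1(\bar\jmath)$ otherwise, in at most $3$ expected steps. So in an innermost evaluation, a
copy of $w_j$ dies with probability $2^{-j}$. Otherwise, each of two child copies is created
independently with probability $\half$, as in Counterexample~\ref{cex:main}. The total number
$Z_j$ of copies has mean $2^j$ and is stochastically dominated by the variable $Z$
from~\eqref{eq:Z}. Every finished copy returns $\bar\jmath$. So all terms in $\cS$ are
$\AST_\inn$, and both $\s g$-rules give the result
$\{\half:\s b_0(\bar\jmath),\half:\s b_1(\bar\jmath)\}$ for $\s g(\bar\jmath)$. By
Lemma~\ref{lem:crit}(a), the system has unique results on $\cS$.

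Given that a copy is started, it performs at most $7$ steps of its own in expectation. The first
$m$ steps from $w_j$ belong to the first $m$ copies that are started. By~\eqref{eq:Z},
$\E\min(Z,m)\le K\sqrt m$ for a constant $K$. Hence, in every $\inn$-RST for $t$,
\[
 m\Pr(T\ge m)\le\E\min(T,m)\le\frac1{1-\theta}+7\sum_{j\ge0}\theta^j\min(2^j,K\sqrt m)
 =O\bigl(m^{(1-\alpha)/2}\bigr),
\]
as one sees by splitting the sum at $2^j=\sqrt m$. Since $(1-\alpha)/2=1-p$, we obtain
$\tau_\inn(t,m)=O(m^{-p})$.

For full rewriting, evaluate $\s a$ first, which gives $w_j$ with probability $(1-\theta)\theta^j$.
Whenever the test yields $\s b_1(\bar\jmath)$, rewrite $\s f(\s g(\bar\jmath))$ to
$\s h_i(\s g(\bar\jmath))$ and apply the $\s g$-rule with the same index $i$. Both outcomes lead to
a term containing $w_j$. So each round is followed by another one with probability $1-2^{-j}$. For
$j=\lceil\log_2n\rceil+1$, this gives
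$\Pr(T\ge n)\ge(1-\theta)\theta^j(1-n2^{-j})\ge\half(1-\theta)\theta^2n^{-\alpha}$.

(b) Now the strategy correlates the calls positively. Choose $k\ge3$ with $(k-1)^q\ge2k$. For all
$b,c,v\in\mathbb{Z}/k\mathbb{Z}$, take the rules
\begin{align*}
\s a&\to\{\half:\s d_0(\s a),\ \half:\s{nil}\}
  & \s f(x)&\to\{\tfrac1k:\s f_{b,c'}(x)\}_{c'\in\mathbb{Z}/k\mathbb{Z}}\\
\s{rnd}(\s d_v(x))&\to\{\tfrac1k:\s d_{v'}(\s{rnd}(x))\}_{v'\in\mathbb{Z}/k\mathbb{Z}}
  & \s f_{b,c}(\s d_c(x))&\to\s d_b(\s f^{k-1}(x))\\
\s{rnd}(\s{nil})&\to\s{nil}
  & \s f_{b,c}(\s d_v(x))&\to\s d_{v-c+b}(\s{rnd}(x))\quad(v\ne c)\\
&& \s f_{b,c}(\s{nil})&\to\s{nil}.
\end{align*}
Let $\cS$ be the set of ground terms and $t=\s f(\s a)$. A \emph{list} is a term built from
$\s{nil}$ and the $\s d_v$. By induction on its length, $\s f$ applied to a list terminates under
innermost rewriting and returns a uniformly distributed list of the same length, whatever rules are
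chosen. Indeed, the first entry $v-c+b$ is uniform because $c$ is, and given $c$, the rest is
uniform. So all terms in $\cS$ are $\AST_\inn$ and all rules are valid, i.e., the system has unique
results on $\cS$.

Let $L$ be the length of the list generated by $\s a$. In an innermost evaluation, $v$ is known
before $c$ is drawn. So given the past, a call of $\s f$ creates $k-1$ further calls with
probability at most $1/k$, and none otherwise. Given $L$, the number $Y$ of calls is therefore
dominated by the size of a fixed subcritical branching process with bounded offspring, which has an
exponential tail. As $T\le L+1+(L+2)Y$ and $L$ is geometric, every moment of $T$ is bounded.

For full rewriting, consider a subterm $\s f^r(\s d_v(u))$ with $r\ge1$, and number its $r$ leading
symbols $1,\dots,r$ from the inside. Rewrite them from the outside in. The $i$-th one becomes
$\s f_{b_i,c_i}$, where we choose $b_i=c_{i+1}$ for $i<r$. With probability $1/k$ we have $c_1=v$.
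Then the first symbol passes $\s d_{b_1}=\s d_{c_2}$ to the second one, and so on. All $r$ symbols
use their recursive rule, and we reach $\s d_{b_r}(\s f^{r(k-1)}(u))$.

Starting from $t$, we evaluate $\s a$ and repeat this as long as it succeeds. For each $l$, with
probability $2^{-l-1}k^{-l}$ we have $L=l$ and reach the subterm $\s f^{(k-1)^l}(\s{nil})$, which we
then normalize. These events are disjoint, so
$\E\,T^q\ge\sum_l2^{-l-1}k^{-l}(k-1)^{lq}=\infty$.
\end{proof}

\subsection{Necessity of Unique Results}\label{sec:nec}

A system without unique results may happen to terminate under all strategies. But this does not
survive the addition of functions that use these results. An \emph{overlap-free extension} of a
linear OS $\PP$ is a linear OS $\PP\cup\QQ$, over a larger signature, in which the left-hand sides
of $\QQ$ have fresh root symbols and no rule of $\QQ$ is overlapping.

\begin{thm}[Characterization of Unique Results]\label{thm:nec}
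For a linear OS $\PP$ that is $\SAST_\inn$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\PP$ has unique results.
\item[(b)] Every overlap-free extension of $\PP$ that is $\SAST_\inn$ is $\SAST_\full$.
\item[(c)] Every overlap-free extension of $\PP$ that is $\SAST_\inn$ is $\AST_\full$.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). By Corollary~\ref{cor:edh} and Lemma~\ref{lem:crit}(a), it suffices to show
that all rules of the extension are valid. This is clear for $\QQ$. Let $c$ be an innermost redex
for a rule of $\PP$. Replace its maximal subterms with fresh roots by distinct new variables. These
subterms are normal forms, and the left-linear rules of $\PP$ cannot inspect them. So the $\li$-RSTs
of $c$ are instances of those of the resulting term over the old signature. By (a), the fully
evaluated ones all have the same result, which gives~\eqref{eq:valid}.

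(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Suppose that a term $t$ has two different results $\mu$ and $\nu$. We may
assume that $t$ is ground, by replacing its variables with distinct fresh constants. Since
$\mu\ne\nu$, there is a finite set $A$ of normal forms of $t$ with
$\lambda=\sum_{v\in A}\max(\mu(v),\nu(v))>1$. Let $k=|A|$ and $1/\lambda<\theta<1$. Using fresh
symbols, where $\s c$ has arity $k$, add the rules
\[
 \s w\to\s q(t),\qquad
 \s q(x)\to\{\tfrac1k:\s q_v(x)\}_{v\in A},\qquad
 \s q_v(v)\to\{\theta:\s c(\s w,\dots,\s w),\ 1-\theta:\s z\}\quad(v\in A).
\]
The terms in $A$ are ground normal forms, so this is an overlap-free extension.

With full rewriting, we can first reach $\s q_v(t)$ and then evaluate $t$ with the result $\mu$ or
$\nu$, whichever gives $v$ the larger probability. Each $\s w$ then creates $\theta\lambda>1$ copies
of $\s w$ in expectation. This branching process survives with positive probability, so the
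extension is not $\AST_\full$.

With innermost rewriting, $t$ is evaluated before $v$ is drawn. So the last rule applies with
probability at most $1/k$, and each $\s w$ creates at most $\theta$ copies in expectation. Hence
$\edh_\inn(\s w)\le(3+\edh_\inn(t))/(1-\theta)$.

An arbitrary term consists of finitely many fresh symbols and maximal pieces over the old signature.
A subterm with a fresh root keeps a fresh root, so pieces never merge. Nor are they duplicated. The
steps in a piece form an innermost $\PP$-evaluation of that piece, with variables in place of the
subterms below it. Their expected number is bounded by its expected derivation height, which
decreases by at least $1$ in expectation at each of these steps and does not increase at other steps.
Each fresh symbol is either $\s w$ or causes at most two steps and $k$ copies of $\s w$. So the
extension is $\SAST_\inn$, contradicting (c).
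\end{proof}

\begin{cex}[Local Confluence Does Not Suffice for $\SAST$]\label{cex:wcr}
Let $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$, and consider
\[
 \s a\to\{\gamma:\s a,\ 1-\gamma:\s b\},\qquad \s a\to\{\gamma:\s a,\ 1-\gamma:\s c\}.
\]
Up to the probabilities, this is an example of Faggian~\cite{Fag19}. It is $\SAST_\inn$ and does not
have unique results. But its critical pair is joinable: applying either rule once and then the other
rule twice gives $\{\gamma^3:\s a,\ 1-\gamma:\s b,\ 1-\gamma:\s c\}$.

By Theorem~\ref{thm:nec}, some overlap-free extension is $\SAST_\inn$ but not $\AST_\full$. This
extension is locally confluent. It has no further critical pairs, and in a linear OS two steps at
different positions commute: the redexes are parallel, or one lies in the instance of a variable of
the other and has at most one descendant in each outcome. Performing both steps in either order, and
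skipping a step whose redex was erased, gives the same distribution.
\end{cex}

\section{Related Work}\label{sec:related}

The closest work is~\cite{KG25,KFG24}. Their proof for non-overlapping systems moves innermost steps
towards the root of an RST. Lemmas~\ref{lem:first}(a) and~\ref{lem:uncounted} express this idea by
inequalities. The observation that a strategy can choose a rule after seeing a coin flip of the
context is also from~\cite[Ex.~4.7]{KG25}, and the construction in Theorem~\ref{thm:nec} generalizes
that example. There the choice changes the result of a subterm. In Counterexample~\ref{cex:main}, it
only changes the dependence between result and cost.

Lemma~\ref{lem:split} is a probabilistic counterpart of Gramlich's replacement of terminating
subterms by their unique normal forms~\cite{Gra95}. His argument uses minimal infinite sequences,
which need not exist for PTRSs~\cite[Ex.~4.5]{KG25}. We use induction on the cutoff $n$ instead.
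Lemma~\ref{lem:second} applies the second moment method, a standard tool for branching processes and
percolation~\cite{LP16}. Further comparisons of innermost and full rewriting for ordinary TRSs, based
on overlay conditions and restricted duplication, can be found in~\cite{SOS03,PZ05,FG17}.

D\'iaz-Caro and Mart\'inez~\cite{DM18} derive unique limit distributions from confluence and prove
Newman's Lemma for systems without infinite reductions. Faggian~\cite{Fag19} shows that an asymptotic
version of Newman's Lemma fails, and gives local conditions based on random descent for comparing the
results and expected lengths of strategies. Our hypothesis concerns results only. Two overlapping
rules may have very different costs.

The dependency pair framework of~\cite{KG24} proves full $\AST$ of non-duplicating, possibly
overlapping PTRSs directly, while~\cite{KNSG26} disproves $\AST$ and $\PAST$ by embedding random
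walks. Our theorems instead reuse innermost results, independently of how they were obtained.

\section{Conclusion}\label{sec:concl}

For finite overlay systems with unique results, we compared leftmost-innermost rewriting with all
strategies that share duplicated subterms, including full rewriting of linear systems. Their
worst-case expected runtimes are equal. Their truncated runtimes are related by an optimal quadratic
law, and $\AST$ carries over below the exact tail threshold $m^{-1/2}$.

We have not implemented these criteria. Possible next steps are:
\begin{itemize}
\item Combining Lemma~\ref{lem:crit} with the innermost frameworks of~\cite{KG23,KSG25}, and finding
stronger automatic tests for unique results.
\item Developing proof rules for the square root condition.
\item Extending the quadratic law to higher-order programs.
\end{itemize}

\end{document}
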